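# Iteration Lower Bounds for Non-Separable Reweighted ℓ₁ Minimization Beyond the Donoho–Tanner Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wipf and Nagarajan showed that the non-separable reweighted ℓ₁ algorithm derived from sparse Bayesian learning (SBL), with its regularization parameter α sent to zero, never does worse than ℓ₁ minimization and does better on a set of signals of nonzero measure. We prove that this cannot be strengthened to a better phase transition unless the number of iterations grows polynomially. We consider noiseless measurements, n × m Gaussian dictionaries, dimensions and sparsity that grow proportionally, and nonzero amplitudes following any fixed distribution with finite mean. At every sparsity ratio above the Donoho–Tanner threshold, except with exponentially small probability, the algorithm still misses a constant fraction of the support after c√n/log²n iterations. For 0 < α < 1 the same holds for c·min{√n/log²n, log(1/α)} iterations. Thus, if α vanishes at any rate, a bounded number of iterations has exactly the threshold of ℓ₁ minimization. Two separable iterations are already known to exceed that threshold for Gaussian amplitudes. The dependence on α is real: for Gaussian amplitudes and any sufficiently small fixed α > 0, we show that two SBL iterations exceed it as well.**

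***Index Terms*—Compressive sensing, iterative reweighting, lower bounds, phase transitions, sparse Bayesian learning.**

## I. Introduction

Sparse recovery from a redundant dictionary $\Phi\in\mathbb R^{n\times m}$, with columns $\phi_j$, asks for a solution of

$$\min_x\|x\|_0,\quad\text{s.t. } y=\Phi x. \tag{1}$$

Reweighted ℓ₁ methods [1]–[3] replace this problem by a sequence of linear programs

$$x^{(t+1)}\in\arg\min_x\sum_j w_j^{(t)}|x_j|,\quad\text{s.t. } y=\Phi x, \tag{2}$$

beginning with unit weights. Each program is expensive, so these methods are attractive only if a few iterations suffice.

A separable rule computes $w_j^{(t)}$ from $x_j^{(t)}$ alone. Wipf and Nagarajan [1] advocate a non-separable rule, derived from SBL [4], which we call SBL-ℓ₁. It has a parameter $\alpha\ge0$, and they prove two theorems for $\alpha\to0$. First, an iteration never increases the number of nonzeros. Second, suppose that any $n$ columns are independent and that ℓ₁ minimization fails on a support of size below $(n+1)/2$. Then there is a set of signals of nonzero measure on that support for which SBL-ℓ₁ succeeds and ℓ₁ minimization fails. The signals in their proof have rapidly decaying magnitudes (see also [5]), and the number of iterations is not bounded.

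We ask how far this superiority extends to typical signals. For Gaussian dictionaries the benchmark is the Donoho–Tanner threshold, below which ℓ₁ minimization succeeds and above which it fails [6], [7]. Khajehnejad *et al.* [8] proved that one separable reweighting strictly raises this threshold for Gaussian amplitudes. One would expect at least as much from the non-separable rule.

Earlier results do not decide the question. The counterexamples of Davies and Gribonval [9] are worst-case constructions, and SBL-ℓ₁ lies outside the class of rules they treat, as noted in [1]. The failures found by Aravkin *et al.* [10] concern a reweighted ℓ₂ method on specially built matrices. Xiao and Slock [11] analyze stationary points of SBL for Gaussian dictionaries with noise, under regularity assumptions, but do not follow the trajectory of an algorithm. We know of no earlier determination of the threshold of SBL-ℓ₁, or lower bound on its iteration count, for Gaussian dictionaries.

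The answer turns out to be negative. Section II specifies the algorithm and the model, which has proportional dimensions and a fixed amplitude distribution. Section III shows that, for $\alpha=0$, SBL-ℓ₁ needs at least order $\sqrt n/\log^2n$ linear programs to gain anything over the Donoho–Tanner threshold. In this regime the separable method of [8] therefore outperforms it. Section IV shows that, for Gaussian amplitudes, a small fixed $\alpha>0$ restores a gain. Section V lists what remains open, and the proofs are in the Appendix.

## II. Non-Separable Reweighting on Gaussian Dictionaries

### A. The Iteration

For $\gamma\in\mathbb R^m_+$ define

$$\Sigma(\gamma)=\alpha I+\Phi\,\mathrm{diag}[\gamma]\,\Phi^T,\qquad w_j(\gamma)=\big[\phi_j^T\Sigma(\gamma)^{-1}\phi_j\big]^{1/2}. \tag{3}$$

For $x$ and $\gamma$ with the same support, let

$$\mathcal L(x,\gamma)=\sum_{i:\,x_i\ne0}\frac{x_i^2}{\gamma_i}+\log\det\Sigma(\gamma). \tag{4}$$

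Minimizing (4) over $\gamma$ gives the SBL penalty of [1]. A *basis* is a set of $n$ column indices, and a *basic feasible solution* (BFS) is a solution of $y=\Phi x$ supported within a basis. Starting from $w^{(0)}=\mathbf 1$, SBL-ℓ₁ repeats two steps.

1) Let $x^{(t+1)}$ be a BFS that solves (2).

2) Put $\tilde\gamma_j=|x_j^{(t+1)}|/w_j^{(t)}$. Choose $\gamma^{(t+1)}$ with the same support such that

$$\mathcal L(x^{(t+1)},\gamma^{(t+1)})\le\mathcal L(x^{(t+1)},\tilde\gamma), \tag{5}$$

and set $w^{(t+1)}=w(\gamma^{(t+1)})$.

One pass of the inner loop in [1, Eq. (32)] gives $\gamma^{(t+1)}=\tilde\gamma$, which is the algorithm of [2]. Further passes do not increase $\mathcal L$, by Lemma 1 below with $x'=x$. Hence (5) covers any number of passes, as well as exact minimization over $\gamma$.

### B. The Model

The entries of $\Phi$ are independent $\mathcal N(0,1/n)$ variables. We observe $y=\Phi x^*$, where $x^*$ is deterministic with support $S$ of size $k$. As $n\to\infty$, we assume that

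- $n/m\to\delta\in(0,1)$ and $k/n\to\rho\in(0,1)$;
- $\|x^*\|_1\le\Lambda n$ for a constant $\Lambda$;
- the empirical distribution of the nonzero magnitudes converges weakly to a probability distribution $\mu$ on $(0,\infty)$.

This includes unit magnitudes and, almost surely, independent draws from any distribution with finite mean and no atom at zero.

A run is stopped if it reaches $x^*$. Almost surely every other BFS has exactly $n$ nonzeros (see the proof of Lemma 4). The weights are therefore well defined at $\alpha=0$, where they equal the limit $\alpha\to0$ used in [1].

We write $\rho_W=\rho_W(\delta)$ for the Donoho–Tanner weak threshold and use the following fact [6], [7]. If $\rho<\rho_W$, then $x^{(1)}=x^*$ with probability tending to one. If $\rho'>\rho_W$, then a fixed vector with at least $\rho'n$ nonzeros is the unique minimum ℓ₁ solution for its own measurements with probability at most $e^{-c'n}$, where $c'=c'(\delta,\rho')>0$.

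## III. Lower Bounds on the Number of Iterations

### A. Slow Exchange of Columns

With the convention $\log(1/0)=\infty$, set

$$T(n,\alpha)=\min\Big\{\frac{\sqrt n}{\log^2n},\ \log\frac1\alpha\Big\}. \tag{6}$$

*Theorem 1:* Assume the model of Section II-B and fix $\varepsilon>0$. There is $c>0$ such that, for large $n$, the following holds with probability at least $1-e^{-cn}$ for all $\alpha\in[0,1)$. Start SBL-ℓ₁ with $w^{(0)}=\mathbf 1$ from any BFS $x^{(1)}$ that has $\|x^{(1)}\|_1\le\Lambda n$ and vanishes on at least $\varepsilon n$ indices of $S$. Then $x^{(t)}$ vanishes on at least $\varepsilon n/2$ indices of $S$ for every $t\le c\,T(n,\alpha)$.

The constant depends only on $\delta,\rho,\mu,\Lambda$ and $\varepsilon$. The theorem does not require $\rho>\rho_W$. From such a starting point the method is slow even when a single unweighted program would succeed.

The mechanism is easiest to describe for $\alpha=0$. Until it finds $x^*$, the algorithm uses $n$ columns, and a square Gaussian matrix is nearly singular however these columns are selected. The norm that defines the weights is thus dominated by few directions. Up to a small relative error in this norm, almost all unused columns lie in a subspace of dimension $O(\sqrt n\log^2n)$.

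If more columns than this enter in one iteration, each additional one lowers $\mathcal L$ by a large constant. But $\mathcal L$ can fall by only $O(n)$ in total while the iterate remains far from $x^*$. The same near-singularity makes the weights of unused columns large, which prevents a direct jump to $x^*$.

### B. The Resulting Phase Transition

To apply Theorem 1, we need to know that ℓ₁ minimization misses many true columns when it fails.

*Theorem 2:* Assume the model of Section II-B with $\rho>\rho_W$. There are $\varepsilon,c>0$ such that, for large $n$, with probability at least $1-e^{-cn}$, the minimum ℓ₁ solution vanishes on at least $\varepsilon n$ indices of $S$.

State evolution for message passing [12] predicts this behavior. We give a direct proof because we need exact zeros in the noiseless problem. The minimum ℓ₁ solution has norm at most $\|x^*\|_1$, so the two theorems combine as follows.

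*Corollary 1:* Assume the model of Section II-B. If $\rho>\rho_W$, there is $c>0$ such that, for large $n$, with probability at least $1-e^{-cn}$, SBL-ℓ₁ misses at least $cn$ indices of $S$ in each of its first $c\,T(n,\alpha)$ iterations, for all $\alpha\in[0,1)$. Consequently, if $1\le T_n=o(T(n,\alpha_n))$, then

$$\Pr\big[x^{(t)}=x^*\text{ for some }t\le T_n\big]\to\begin{cases}1,&\rho<\rho_W,\\0,&\rho>\rho_W.\end{cases}$$

This covers $\alpha=0$ with $o(\sqrt n/\log^2n)$ iterations. It also covers every sequence $\alpha_n\to0$ with a bounded number of iterations.

For example, let $\delta=1/2$, so that $\rho_W\approx0.385$, and let $\rho_W<\rho<1/2$. Theorem 2 of [1] then supplies signals on which SBL-ℓ₁ eventually succeeds and ℓ₁ minimization fails. Corollary 1 shows that, for amplitudes following a fixed distribution, such a success within $c\sqrt n/\log^2n$ iterations is exponentially unlikely.

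## IV. The Role of the Regularization Parameter

A positive $\alpha$ hides the small singular values of the current basis. The next result, which adapts the two-step argument of [8], shows that the condition $\alpha_n\to0$ cannot be omitted from the conclusion about bounded iteration counts.

*Theorem 3:* Let the nonzero entries of $x^*$ be independent standard Gaussians, and use one pass of the inner loop. There is $\alpha_0(\delta)>0$ with the following property. For every fixed $\alpha\in(0,\alpha_0]$ there is $\rho_\alpha>\rho_W$ such that $x^{(2)}=x^*$ with probability tending to one whenever $\rho_W<\rho<\rho_\alpha$.

Thus, for Gaussian amplitudes, each small positive $\alpha$ raises the threshold. By Corollary 1, the gain available in any fixed number of iterations tends to zero with $\alpha$.

The non-negative experiments in [1, Fig. 4] also favor an intermediate $\alpha$, and local minima are suggested there as a possible cause. For the signed problem, Theorem 1 identifies an obstruction that does not involve local minima. Our results are asymptotic and do not conflict with the gains at $n=50$ reported in [1].

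## V. Conclusion

For Gaussian dictionaries in the proportional regime and any fixed amplitude distribution with finite mean, the uniform superiority of SBL-ℓ₁ at $\alpha=0$ yields no better phase transition within $o(\sqrt n/\log^2n)$ iterations. Any improvement of the threshold requires either many iterations or regularization.

We have not proved failure after an unlimited number of iterations, nor that the exponent $1/2$ is optimal. The argument also does not cover noisy or multiple measurement vectors, the bottom-up rule of [1], or the ℓ₂ implementation of SBL, whose iterates are not confined to $n$ columns.

## Appendix

Throughout, $n$ is large and $\|\cdot\|$ is the Euclidean or operator norm. The positive constants $c,C$ may change from line to line but do not depend on $n$, $\alpha$ or $t$. We use the standard bounds $\|\Phi\|\le C$, $\max_j\|\phi_j\|\le2$ and $\sigma_{\min}(\Phi_S)\ge c$, which fail with probability at most $e^{-cn}$. From (3) we also have

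$$w_j^2=\max_{u\neq0}\frac{\langle u,\phi_j\rangle^2}{u^T\Sigma u},\qquad \gamma_jw_j^2\le1.$$

*Descent of the Cost Function:* The first lemma is the majorization step of [1], [2], with its log-determinant remainder retained.

*Lemma 1:* Let $x$ and $\gamma$ have the same support, let $\Sigma=\Sigma(\gamma)$ be invertible, and put $w=w(\gamma)$. Suppose $\sum_jw_j|x'_j|\le\sum_jw_j|x_j|$. Put $\gamma'_j=|x_j'|/w_j$, and suppose $\Sigma'=\Sigma(\gamma')$ is invertible. With $M=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$,

$$\mathcal L(x',\gamma')\le\mathcal L(x,\gamma)-D,\qquad D:=\mathrm{tr}\,M-n-\log\det M\ge0. \tag{7}$$

*Proof:* Put $a_j=w_j|x'_j|$. On the support of $x'$ this equals both $\gamma'_jw_j^2$ and $x_j'^2/\gamma'_j$. We have $\mathrm{tr}\,M-n=\mathrm{tr}\,\Sigma^{-1}(\Sigma'-\Sigma)=\sum a_j-\sum\gamma_jw_j^2$. Therefore

$$\mathcal L(x',\gamma')=\log\det\Sigma+2\sum_j a_j-\sum_j\gamma_jw_j^2-D.$$

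Now use $2\sum a_j\le2\sum w_j|x_j|\le\sum_{x_j\ne0}(x_j^2/\gamma_j+\gamma_jw_j^2)$. ■

*Geometry of the Weights:* We use Szarek's theorem [13], also recalled in [14]. If $G$ is an $i\times i$ matrix with independent standard Gaussian entries and $d\le i/2$, then its $d$th smallest singular value lies between $cd/\sqrt i$ and $Cd/\sqrt i$ with probability at least $1-Ce^{-cd^2}$. These constants are universal.

*Lemma 2:* There are constants $C_0,c,C$, depending only on $\delta$, such that the following holds with probability at least $1-e^{-n}$, simultaneously for all the choices below.

Let the support of $\gamma$ be a basis $B$, and let $\bar\gamma$ be its $\lceil n/2\rceil$th smallest nonzero entry. Let $\alpha\ge0$ and $K\ge1$, and let $s$ be an integer with $C_0\sqrt n\le s\le n/8$. Put

$$L=\log_2(n/s),\qquad q=\#\{i\in B:\gamma_i<\alpha n^2/s^2\},$$

and suppose $q<n/4$. Then there are an index set $E$ with $|E|\le2Ls$ and a subspace $V\subset\mathbb R^n$ of codimension at most $2q+CKL^2s$ such that, for all $j\notin B\cup E$ and $u\in V$,

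$$w_j^2\ge\frac{cn}{s\bar\gamma},\qquad \langle u,\phi_j\rangle^2\le\frac{w_j^2}{K}\,u^T\Sigma u,\qquad \alpha\|u\|^2\le\frac1K\,u^T\Sigma u. \tag{8}$$

*Proof:* We first define an event that does not depend on $\gamma$. Take $I\subset B$ with $i=|I|\ge2s$. Let $H_I$ be the orthogonal complement of the columns in $B\setminus I$, and let $P_I$ project onto it. Given those columns, $G_I=P_I\Phi_I:\mathbb R^I\to H_I$ is an $i\times i$ matrix with independent $\mathcal N(0,1/n)$ entries. For every $\phi\in\mathbb R^n$,

$$(\Phi_B^{-1}\phi)_I=G_I^{-1}P_I\phi.$$

There are at most $3^m$ pairs $(B,I)$. For large $C_0$, Szarek's theorem and a union bound show that the increasingly ordered singular values of all the $G_I$ satisfy

$$\sigma_s\le\frac{Cs}{\sqrt{in}},\qquad \sigma_d\ge\frac{cd}{\sqrt{in}}\quad(s\le d\le i). \tag{9}$$

For $d>i/2$ the lower bound follows by monotonicity.

For an integer $r\ge s$, let $U_{I,r}\subset H_I$ be spanned by the left singular vectors of the $\min(r,i)$ smallest singular values. Let $P_{I,r}$ project onto it, and put $A_{I,r}=G_I^{-1}(P_I-P_{I,r})$. By (9),

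$$\|A_{I,r}\|^2\le Cin/r^2,\qquad\|A_{I,r}\|_F^2\le Cin/r.$$

The columns outside $B$ are independent of $\Phi_B$. The lower tail of the $\chi^2$ distribution and Gaussian concentration show that each of them satisfies

$$\|P_{I,s}\phi_j\|^2\ge\frac s{2n},\qquad\|A_{I,r}\phi_j\|^2\le\frac{Ci}r, \tag{10}$$

except with conditional probability $2e^{-s/16}$. The probability that $s$ or more of them violate (10) is thus at most $2^m(2e^{-s/16})^s$. Only $r\le n$ matters, so there are at most $3^mn^2$ choices of $(B,I,s,r)$. For large $C_0$, with probability at least $1-e^{-n}$, (9) holds and every choice has fewer than $s$ violations.

Now take any $\gamma$ and label $B$ so that $\gamma_1\le\dots\le\gamma_n$. Put $i_l=\lceil n/2^l\rceil$ and $I_l=\{1,\dots,i_l\}$. Let $\ell$ be the largest index with $i_\ell\ge\max(q+1,2s)$. Then

$$1\le\ell\le L,\qquad i_{l-1}\le2i_l,\qquad i_\ell\le2\max(q+1,2s),$$

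and $\alpha\le\gamma_{i_l}s^2/n^2$ for $l\le\ell$. Fix $r\geq s$, to be chosen below. Let $E$ collect the violations of (10) for $I_0,\dots,I_\ell$, so that $|E|\le2Ls$.

A unit vector $u\in U_{I_l,s}$ is orthogonal to the columns in $B\setminus I_l$. By (9),

$$u^T\Sigma u\le\alpha+\frac{C\gamma_{i_l}s^2}{i_ln}\le\frac{C'\gamma_{i_l}s^2}{i_ln}.$$

Taking $u$ parallel to $P_{I_l,s}\phi_j$ gives

$$w_j^2\ge\frac{c\,i_l}{s\,\gamma_{i_l}}\qquad(j\notin B\cup E,\ 1\le l\le\ell). \tag{11}$$

The case $l=1$ is the first claim in (8).

For $u\in\mathbb R^n$ put $z=\Phi_B^Tu$. Let $z^l\in\mathbb R^{I_{l-1}}$ agree with $z$ on $I_{l-1}\setminus I_l$ and vanish on $I_l$. Define $V$ by the conditions

$$z=0\text{ on }I_\ell,\qquad z^l\perp G_{I_{l-1}}^{-1}U_{I_{l-1},r}\quad(1\le l\le\ell).$$

Its codimension is at most $i_\ell+\ell r$. For $u\in V$ and any $\phi$,

$$\langle u,\phi\rangle=\langle z,\Phi_B^{-1}\phi\rangle=\sum_{l=1}^\ell\langle z^l,A_{I_{l-1},r}\phi\rangle.$$

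Since $\sum_l\gamma_{i_l}\|z^l\|^2\le u^T\Sigma u$, the Cauchy–Schwarz inequality yields

$$\langle u,\phi\rangle^2\le u^T\Sigma u\,\sum_{l=1}^\ell\frac{\|A_{I_{l-1},r}\phi\|^2}{\gamma_{i_l}}. \tag{12}$$

For $\phi=\phi_j$ with $j\notin B\cup E$, (10) and (11) bound the sum by $CL(s/r)w_j^2$. For $\phi=u/\|u\|$, the operator norm bound and $\sum_li_{l-1}\le3n$ give $\alpha\|u\|^2\le C(s/r)^2u^T\Sigma u$. Choosing $r=\lceil CKLs\rceil$ with $C$ large proves the remaining claims. ■

*The Cost of Admitting New Columns:* We now convert (8) into a decrease of $\mathcal L$.

*Lemma 3:* On the event of Lemma 2, suppose that the supports of $x$ and $x'$ in Lemma 1 are bases $B$ and $B'$. Let $s,L,q$ be as in Lemma 2. For every $\omega\ge4$, there is a constant $C_\omega$, depending only on $\omega$ and $\delta$, such that

$$N:=|B'\setminus B|\le4q+C_\omega L^2s+6D/\omega.$$

*Proof:* Let $P$ project onto a subspace of dimension $d$, and let $Q=I+\nu P$ with $\nu>-1$. Applying $\log\det X\le\mathrm{tr}\,X-n$ to $X=Q^{1/2}MQ^{1/2}$ gives

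$$D\ge d\log(1+\nu)-\nu\,\mathrm{tr}(PM). \tag{13}$$

In terms of the unit vectors $b_j=\Sigma^{-1/2}\phi_j/w_j$ and the numbers $a_j=w_j|x'_j|$,

$$M=\alpha\Sigma^{-1}+\sum_{j\in B'}a_jb_jb_j^T.$$

Put $a_+=\sum_{j\in B'\setminus B}a_j$. First apply (13) with $\nu=-1/2$ to the span of the $N$ vectors $b_j$, $j\in B'\setminus B$. This gives $a_+\le2D+2N$.

Next take $E$ and $V$ from Lemma 2 with $K=e^{\omega+1}-1$, and put $\Delta=\mathrm{codim}\,V+|E|$. Let $V'$ consist of the vectors in $V$ orthogonal to all $\phi_j$ with $j\in(B\cap B')\cup E$. Its dimension is $d\ge N-\Delta$. Let $P$ project onto $\Sigma^{1/2}V'$. By (8),

$$\alpha\,\mathrm{tr}(P\Sigma^{-1})\le d/K,\qquad\|Pb_j\|^2\le1/K\quad(j\in B'\setminus B),$$

while $Pb_j=0$ for $j\in B\cap B'$. So $K\,\mathrm{tr}(PM)\le d+a_+$, and (13) with $\nu=K$ gives $D\ge\omega d-a_+$. Combining the two estimates,

$$3D\ge\omega(N-\Delta)-2N\ge\omega(N/2-\Delta).$$

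Hence $N\le2\Delta+6D/\omega$. ■

*A Lower Bound on the Cost Away from the Signal:* The total decrease is limited by the following estimate.

*Lemma 4:* For each $\beta>0$ there is $C_\beta$ such that the following holds with probability at least $1-2^{-n}$. For every BFS $x$ with $\|x-x^*\|^2\ge\beta n$, every $\gamma$ with the same support $B$, and every $\alpha\ge0$,

$$\mathcal L(x,\gamma)\ge\frac14\sum_{i\in B}\Big(\frac{x_i^2}{\gamma_i}+|\log\gamma_i|\Big)-C_\beta n. \tag{14}$$

*Proof:* Fix a basis $B$. If $S\subset B$, its BFS is $x^*$. Otherwise put $F=S\setminus B$. Then $x_B=x_B^*+\|x_F^*\|\Phi_B^{-1}\psi$, where $\psi\sim\mathcal N(0,I/n)$ is independent of $\Phi_B$. The kernel of $[\Phi_B,\psi]$ is a uniformly random line. We may therefore write, in distribution,

$$x_B=x_B^*+\tau g,\qquad\tau=\|x_F^*\|/g_0,$$

where $(g_0,g)$ is standard Gaussian in $\mathbb R^{n+1}$. In particular $x$ has $n$ nonzeros almost surely, and

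$$\|x-x^*\|^2=\tau^2(g_0^2+\|g\|^2).$$

Except with probability $4^{-m}/3$, we have $g_0^2+\|g\|^2\le Cn$. The distance assumption then forces $\tau^2\ge\beta/C$. Given such a $\tau$, the $x_i$ are independent and $\mathbb E\max(1,|x_i|^{-1/2})\le C$, where $C$ now depends on $\beta$. By Markov's inequality,

$$\sum_{i\in B}\log_+(1/|x_i|)\le Cn$$

outside a further event of probability $4^{-m}/3$.

Also, $(\det\Phi_B)^2$ is distributed as a product of independent variables $\chi_i^2/n$, $1\le i\le n$. Hence $\mathbb E|\det\Phi_B|^{-1/2}\le C^n$, and $|\det\Phi_B|\ge e^{-Cn}$ except with probability $4^{-m}/3$. Take a union bound over the at most $2^m$ bases.

Finally, put $p_i=x_i^2/\gamma_i$. Then $\mathcal L(x,\gamma)\ge2\log|\det\Phi_B|+\sum_i(p_i+\log\gamma_i)$. Since $\log_+(1/\gamma_i)\le2\log_+(1/|x_i|)+p_i/e$, we have

$$p_i+\log\gamma_i\ge(1-2/e)p_i+|\log\gamma_i|-4\log_+(1/|x_i|).$$

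As $1-2/e>1/4$, this proves (14). ■

*Proof of Theorem 1:* Choose $\eta>0$ so that at most $\varepsilon n/4$ nonzero entries of $x^*$ have magnitude below $\eta$. The set

$$F_1=\{j:x_j^{(1)}=0,\ |x_j^*|\ge\eta\}$$

then has at least $3\varepsilon n/4$ elements. Call an iterate *far* if $\|x^{(t)}-x^*\|^2\ge\beta n$, where $\beta=\varepsilon\eta^2/16$. We work on the events of Lemmas 2 and 4.

By (5) and $\log\det\Sigma\le\mathrm{tr}\,\Sigma-n$,

$$\mathcal L(x^{(1)},\gamma^{(1)})\le\|x^{(1)}\|_1\big(1+\max_j\|\phi_j\|^2\big)\le5\Lambda n.$$

By Lemma 1 and (5), the cost never increases. Put $C_*=4(5\Lambda+C_\beta)$. For as long as the iterates are far, Lemma 4 shows that the decrements $D$ sum to at most $C_*n$, and that each iterate satisfies

$$\sum_{i\in B}\Big(\frac{x_i^2}{\gamma_i}+|\log\gamma_i|\Big)\le C_*n. \tag{15}$$

Define

$$\theta=\frac{\log^2n}{\sqrt n}+\frac1{\log(1/\alpha)},\qquad s=\big\lceil\max(C_0\sqrt n,\ \alpha^{1/4}n)\big\rceil.$$

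Then $\theta\le2/T(n,\alpha)$ and $L^2s\le C\theta n$. If $cT(n,\alpha)<1$ there is nothing to prove. By reducing $c$, we may thus assume that $\theta$ is as small as we wish.

We have $\alpha n^2/s^2\le\sqrt\alpha$. So (15) gives, for every iterate in an initial run of far iterates,

$$q\le\frac{2C_*n}{\log(1/\alpha)}\le C\theta n,\qquad\bar\gamma\le e^{2C_*},\qquad\sum_iw_i|x_i|\le\sum_{i\in B}\frac{|x_i|}{\sqrt{\gamma_i}}\le\sqrt{C_*}\,n. \tag{16}$$

In particular, Lemma 2 applies to these iterates.

We show by induction, for $t\le cT(n,\alpha)$, that $x^{(1)},\dots,x^{(t)}$ are far and that at most $\varepsilon n/8$ columns have entered the support up to time $t$, counted with multiplicity. For $t=1$ this follows from the size of $F_1$.

Assume the claim for $t$. Then $x^{(t)}$ vanishes on at least $5\varepsilon n/8$ indices of $F_1$. Since $|E|\le\varepsilon n/8$, (8) and (16) show that at least $\varepsilon n/2$ of these indices have $w_j^{(t)}\ge1/(C\sqrt\theta)$.

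The weighted norm of $x^{(t+1)}$ is at most that of $x^{(t)}$, hence at most $\sqrt{C_*}\,n$. So at most $C\sqrt\theta\,n/\eta\le\varepsilon n/4$ of these indices have $|x_j^{(t+1)}|>\eta/2$. On the remaining $\varepsilon n/4$ or more indices, $x^{(t+1)}$ differs from $x^*$ by at least $\eta/2$. Thus $x^{(t+1)}$ is far.

We may now sum Lemma 3 over the first $t$ steps. The number of columns that have entered is at most

$$t\,C'_\omega\theta n+6C_*n/\omega,$$

where $C'_\omega$ does not depend on $n$, $\alpha$ or $t$. Take $\omega=\max(4,96C_*/\varepsilon)$, and then take $c$ so small that $2cC'_\omega\le\varepsilon/16$. The total is at most $\varepsilon n/8$, which completes the induction. At least $7\varepsilon n/8$ of the indices of $S$ missed initially therefore remain missed. ■

*Proof of Theorem 2:* Kashin's theorem, in the form given by Szarek [15], states that a uniformly random subspace of $\mathbb R^p$ whose codimension is at least a fixed fraction of $p$ satisfies $\|z\|_1\ge c\sqrt p\,\|z\|$ for all its vectors, except with probability $e^{-cp}$.

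For $h\in\ker\Phi$, the vector $h_{S^c}$ lies in a uniformly random subspace of codimension $n-k$, and $\|h_S\|\le\|\Phi\|\|h_{S^c}\|/\sigma_{\min}(\Phi_S)$. Hence there is $c_0>0$ such that, except with probability $e^{-cn}$,

$$\|h_{S^c}\|_1\ge c_0\sqrt n\,\|h\|\qquad\text{for all }h\in\ker\Phi. \tag{17}$$

Let $\hat x$ be the minimum ℓ₁ solution, and let $u$ be a dual certificate, so that $\Phi^Tu\in\partial\|\hat x\|_1$. By general position, at most $n$ columns have $|\langle u,\phi_j\rangle|=1$, and they are independent. Thus $\hat x$ is unique. The same certificate shows that any vector whose signs agree with those of $\hat x$ on its support is the unique solution for its own measurements.

*Step 1: Many signs disagree.* Put $\rho'=(\rho+\rho_W)/2$, and take $c'$ from Section II-B. Choose $\kappa>0$ so small that $k-\lceil\kappa n\rceil\ge\rho'n$ and $\binom{k}{\lceil\kappa n\rceil}\le e^{c'n/2}$. Except with probability $e^{-c'n/2}$, no vector obtained by deleting $\lceil\kappa n\rceil$ nonzero entries of $x^*$ is a unique minimum ℓ₁ solution. Therefore $\mathrm{sign}\,\hat x_j\ne\mathrm{sign}\,x_j^*$ for more than $\kappa n$ indices $j\in S$.

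Choose $\eta>0$ so that at most $\kappa n/4$ nonzero entries of $x^*$ have magnitude below $\eta$.

*Step 2: Consequences of having few zeros.* Suppose that $F=\{j\in S:\hat x_j=0\}$ has size at most $\varepsilon n$, where $\varepsilon\le\min(\kappa/4,c_0^2/4,\rho/8)$. Put

$$R=S\setminus F,\qquad r=|R|,\qquad\xi=\mathrm{sign}\,\hat x_R,\qquad h=\hat x-x^*.$$

Define $v\in\mathbb R^R$ by $v_j=\xi_jh_j$, and decompose it as

$$v=-a\mathbf 1+\zeta,\qquad\zeta\perp\mathbf 1,\qquad\|\zeta\|=b\sqrt r.$$

From $\langle\Phi^Tu,h\rangle=0$ and (17),

$$ar\ge\|h_{S^c}\|_1-\|h_F\|_1\ge(c_0-\sqrt\varepsilon)\sqrt n\,\|h\|\ge\tfrac12c_0\,b\,r.$$

By Step 1, at least $\kappa n/2$ indices of $R$ have the wrong sign and $|x_j^*|\ge\eta$. For these, $\zeta_j\ge v_j=|\hat x_j|+|x_j^*|>\eta$. Setting $b_0=\eta\sqrt{\kappa/2}$, and recording also that $\xi_j\hat x_j>0$, we obtain

$$a\ge c_0b/2,\qquad b\ge b_0,\qquad \zeta_j>a-\xi_jx_j^*\quad(j\in R). \tag{18}$$

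Moreover, $(v,h_{S^c})$ is the unique minimizer of

$$\min_{v,z}\ \langle\mathbf 1,v\rangle+\|z\|_1,\quad\text{s.t. }\ \Phi_R\,\mathrm{diag}[\xi]\,v+\Phi_{S^c}z=\Phi_Fx_F^*. \tag{19}$$

Indeed, near that point the objective differs by a constant from the ℓ₁ norm of the corresponding solution of $y=\Phi x$. The point is thus a strict local minimizer of a convex program.

*Step 3: A union bound.* Now fix $F$ and $\xi$ deterministically. Define $v$ by (19) if the minimizer exists and is unique, and put $v=0$ otherwise. By Gaussian invariance, the law of $v$ does not depend on $\xi$ and is preserved by every orthogonal map that fixes $\mathbf 1$. Given $(a,b)$, the vector $\zeta$ is therefore uniform on the sphere of radius $b\sqrt r$ in $\mathbf 1^\perp$.

Condition on values of $(a,b)$ allowed by (18). A standard Gaussian vector in $\mathbb R^R$ can be realized as $g=\bar g\mathbf 1+\chi\zeta/b$, where $\bar g$, $\chi$ and $\zeta$ are independent and $r\chi^2$ has the $\chi^2_{r-1}$ distribution. The event $\{\bar g\ge0,\ 1\le\chi\le1+n^{-2}\}$ has probability at least $n^{-3}$. On this event, since $|x_j^*|\le\Lambda n$, (18) implies

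$$bg_j>\chi(a-\xi_jx_j^*)\ge a/2-\xi_jx_j^*\qquad(j\in R).$$

The sum over $\xi$ of the conditional probabilities of (18) is consequently at most

$$n^3\sum_\xi\prod_{j\in R}\Pr\big[bg_j+\xi_jx_j^*>a/2\big]=n^3\prod_{j\in R}\Pr\big[|x_j^*+bg_j|>a/2\big].$$

At least $\rho n/2$ indices in $R$ have $|x_j^*|\le4\Lambda/\rho$. For each of them the corresponding factor is at most $1-p$, where

$$p=\min_{|x|\le4\Lambda/(\rho b_0)}\Pr\big[|x+g_1|\le c_0/4\big]>0.$$

The number $p$ does not depend on $\varepsilon$. Summing over $F$ gives the bound

$$n^3(1-p)^{\rho n/2}\sum_{i\le\varepsilon n}\binom ki,$$

which is exponentially small once $\varepsilon$ is small enough. ■

*Proof of Theorem 3:* We use the following result of [8, Sec. 5, Eqs. (20) and (28) of the arXiv version]. For Gaussian amplitudes and every $\tau>0$, we have $\|x^{(1)}-x^*\|_1\le\tau n$ with probability tending to one, provided that $\rho>\rho_W$ is close enough to $\rho_W$.

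Take $\tau=\alpha^2$ and $\rho\le(1+\rho_W)/2$. The constants below depend only on $\delta$, and all statements hold with probability tending to one. Note that $\gamma^{(1)}=|x^{(1)}|$, and write $w=w^{(1)}$.

At most $C\sqrt\alpha\,n$ indices of $S$ have $|x_j^{(1)}|<\sqrt\alpha$. Since $w_j^2\le\min(1/|x_j^{(1)}|,4/\alpha)$,

$$\alpha\|w_S\|^2\le C\sqrt\alpha\,n.$$

The set $J=\{j\notin S:|x_j^{(1)}|>\alpha\}$ has at most $\alpha n$ elements. Let $P$ and $P'$ project onto the orthogonal complements of the columns in $S$ and in $S\cup J$, respectively. On the range of $P'$ we have $u^T\Sigma u\le C\alpha\|u\|^2$, and so $\alpha w_j^2\ge c\|P'\phi_j\|^2$.

Every $j\notin S$ has $\|P\phi_j\|^2\ge(1-\rho_W)/4$, while

$$\sum_j\|(P-P')\phi_j\|^2\le\|\Phi\|^2|J|\le C\alpha n.$$

Hence $\sqrt\alpha\,w_j\ge c$ for all but $C\alpha n$ indices outside $S$. By (17), every nonzero $h\in\ker\Phi$ satisfies

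$$\sqrt\alpha\sum_jw_j\big(|x_j^*+h_j|-|x_j^*|\big)\ge\Big[c\big(c_0-\sqrt{C\alpha}\big)-C\alpha^{1/4}\Big]\sqrt n\,\|h\|.$$

The right side is positive for $\alpha\le\alpha_0(\delta)$, so $x^{(2)}=x^*$. ■
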